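\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\E{\mathrm{E}}
\def\Pr{\mathrm{P}}
\def\var{\mathrm{var}}
\def\mR{\mathbb{R}}
\def\mC{\mathbb{C}}
\def\cU{\mathcal{U}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\allowdisplaybreaks

\title{The Estimation Boundary for the Sparsity Level and the Top-$k$ Signal Strength in High Dimensional Gaussian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive tests detect a sparse signal without knowing its sparsity level. We determine when that level can itself be learned, for $k$ signals of unknown and unequal sizes among $m$ Gaussian scores, with $m^c\le k=o(\sqrt m)$ and $c>0$ fixed. The critical squared amplitude is $\kappa\log(m/k^2)$, where $\kappa\in[4/\pi,2)$ depends on $\log k/\log m$ and is the value of an extremal problem for subharmonic functions. It equals $4/\pi$ in the limit when $k=m^{1/2-o(1)}$. Above the critical amplitude one estimator is ratio consistent over all these sparsity levels. Below it, no test separates about $k$ signals from a small fraction of $k$. The resulting curve lies strictly between the detection boundary and the boundary reached by threshold counts. The same constant gives the exact asymptotic minimax error, in probability, for the norm of the $k$ largest effects and for the sum of a sparse vector. All results hold in the Gaussian sequence model. They also hold for the marginal effects in Gaussian linear regression whose design has unit variances and unknown correlations with bounded spectrum, where the lower bounds require $k\log(m/k^2)=o(\sqrt n)$.
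\end{abstract}

\section{Introduction}

Tests of a large block of regression coefficients are usually tuned to a sparsity level. \citet{zhao2026} add up the $k$ largest squared scores and combine the resulting $L$-statistics over a grid of $k$. Their limit theory describes the alternative by the sum of the $k$ largest squared marginal effects. In the location problem, \citet{ma2024} argue that $k$ should match the number of nonzero effects, and they turn to a combination because that number is unknown. This leaves a basic question. When the data suffice to reject the null hypothesis, do they also tell us how many effects there are, and how strong the top $k$ of them are?

Suppose that $k=m^{1-\gamma}$ of $m$ independent unit-variance scores have nonzero means, all of size at least $\sqrt{2r\log m}$, where $1/2<\gamma<1$. Detection is possible above the curve
\[
r_{\rm det}(\gamma)=\gamma-1/2\quad(\gamma\le3/4),\qquad r_{\rm det}(\gamma)=(1-\sqrt{1-\gamma})^2\quad(\gamma>3/4)
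\]
of \citet{ingster1997} and \citet{donoho2004}; see \citet{itv2010} and \citet{acp2011} for regression. Locating most of the signals requires $r\ge\gamma$ \citep{genovese2012}. Counting them lies in between. \citet{meinshausen2006} count consistently when $r>2\gamma-1$. \citet{cjl2007} do so whenever $r>r_{\rm det}(\gamma)$, provided that all signals have the same size. For unequal sizes, \citet{cv2019,cv2021} find the optimal separation rates for testing sparsity. The minimax rates for the sum and the Euclidean norm of a sparse vector are due to \citet{cailow2004} and \citet{cct2017}; see \citet{carpentier2022} for regression. These rates hold up to constant factors, so they do not distinguish among the curves above. To our knowledge, the exact boundary and the exact constants have not been determined.

We show that all these estimation problems are governed by one new curve $r_*(\gamma)$. It satisfies
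\begin{equation}\label{eq:between}
r_{\rm det}(\gamma)<r_*(\gamma)<2\gamma-1\qquad(1/2<\gamma<1),
\end{equation}
and at the two ends
\begin{equation}\label{eq:ends}
r_*(\gamma)\sim\frac4\pi\Big(\gamma-\frac12\Big)\quad(\gamma\downarrow1/2),\qquad
1-\sqrt{r_*(\gamma)}\sim\frac{\sqrt2}{\pi}\sqrt{1-\gamma}\quad(\gamma\uparrow1).
\end{equation}
So for every $\gamma$ there is a region where the signals can be detected but not counted. In that region, $k$ signals can be imitated by $o(k)$ stronger ones. There is also a region where they can be counted although the bound of \citet{meinshausen2006} is not met.

The proofs reduce both bounds to one extremal problem in the complex plane. Several ingredients come from earlier work. Estimating an analytic surrogate of a nonsmooth functional, and matching it with a pair of priors, goes back to \citet{lns1999}, \citet{jin2008} and \citet{cailow2011}. The duality between linear estimators and two-prior lower bounds is developed by \citet{juditsky2009} and \citet{pw2019}, and the latter combine it with complex analysis. The new steps are to identify the limiting extremal problem, to solve it at both ends, and to convert its solutions into monotone counting functions with no loss in the exponent.

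Section~2 defines the boundary and states the results, first for a given $k$ and then adaptively. Section~3 compares the boundary with the known curves. Section~4 discusses what remains open. The proofs are in the Appendix.

\section{Estimation Procedures}

We use the model of \citet{zhao2026},
\[
Y_i=X_{ia}^\top\beta_a+X_{ib}^\top\beta_b+\varepsilon_i,\qquad i=1,\dots,n,
\]
with $q$ nuisance covariates $X_{ia}$ and $m$ covariates of interest $X_{ib}$. The design matrices are ${\bf X}_a$ and ${\bf X}_b$. Limits are taken as $n,m\to\infty$. We need the following conditions.
\begin{itemize}
\item[(A1)] $X_{ib}={\bf B}X_{ia}+X^*_{ib}$. The $X^*_{ib}$ are i.i.d.\ $N(0,\Sigma)$, the $\varepsilon_i$ are i.i.d.\ $N(0,\sigma^2)$ with $\sigma>0$, and these two families and ${\bf X}_a$ are independent. The matrix ${\bf X}_a$ has rank $q=o(n)$.
\item[(A2)] $\Sigma$ has unit diagonal and $\|\Sigma\|\le\tau$ for a fixed $\tau\ge1$.
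\item[(A3)] $m^c\le k=o(\sqrt m)$ for a fixed $c\in(0,1/2)$.
\item[(A4)] $k\log(m/k^2)=o(\sqrt n)$.
\end{itemize}
The parameters $\Sigma,{\bf B},\sigma,\beta_a,\beta_b$ are unknown, and no mixing condition is imposed. Condition (A4) is used only for lower bounds. When $k=m^{1-\gamma}$ it allows $m\gg n$.

The standardized marginal effects are
\[
\theta=\sqrt{n-q}\,\rho,\qquad \rho=\Sigma\beta_b/(\sigma^2+\beta_b^\top\Sigma\beta_b)^{1/2}.
\]
The vector $\theta$ is proportional to the vector $\beta^*$ of \citet{zhao2026}, and to $\beta_b$ when $\Sigma=I$. Write $|\theta|_{(1)}\ge\dots\ge|\theta|_{(m)}$ for its ordered magnitudes. Our targets are
\[
s(\theta)=\#\{j:\theta_j\ne0\},\qquad T_k(\theta)=\Big(\sum_{j\le k}|\theta|_{(j)}^2\Big)^{1/2},\qquad S(\theta)=\sum_j\theta_j .
\]
A supremum over a set of $\theta$ runs over all parameters that satisfy (A1)--(A2) and give a $\theta$ in that set.

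Let $\hat\varepsilon$ be the residual vector from regressing $Y$ on ${\bf X}_a$. The estimators use only the scores $Z={\bf X}_b^\top\hat\varepsilon/\|\hat\varepsilon\|$. By Gaussian conditioning, the law of $Z$ given $({\bf X}_a,Y)$ is $N(\chi\rho,\Sigma-\rho\rho^\top)$, where $\chi^2$ is chi-squared with $n-q$ degrees of freedom. Also $\|\rho\|^2\le\tau$. Hence, apart from the factor $\chi/\sqrt{n-q}=1+o_p(1)$ in the mean, we observe
\begin{equation}\label{eq:G}
Z\sim N(\theta,V),\qquad \|V\|\le\tau,\qquad v_j:=V_{jj}\le1,\qquad \sum_j(1-v_j)\le\tau .
\end{equation}
The Gaussian sequence model is the case $V=I$. \emph{Theorems \ref{th2} and \ref{th3} also hold in the sequence model, where (A1), (A2) and (A4) are dropped.}

\subsection{The critical amplitude}

Write $z=x+iy$. For $A\in(0,\infty]$, let $\cU_A$ be the set of subharmonic functions $u$ on $\mC$ such that
\begin{equation}\label{eq:U}
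u(z)\le\frac{|z|^2-1}{2},\qquad u(z)\le A+\frac{y^2}{2},\qquad u\le0\ \text{ on }\mR .
\end{equation}
Define
\[
\kappa(A)=\inf\{x^2:\ x\in\mR,\ u(x)=0\text{ for some }u\in\cU_A\}.
\]
For $1<k<\sqrt m$ put
\[
\lambda_k=\sqrt{\log(m/k^2)},\qquad A_k=\frac{\log k}{2\lambda_k^2},\qquad \kappa_k=\kappa(A_k),\qquad \Delta_k=\sqrt{\kappa_k}\,\lambda_k .
\]
We call $\Delta_k$ the critical amplitude. For $k=m^{1-\gamma}$ we have $\Delta_k^2=2r_*(\gamma)\log m$, where
\[
r_*(\gamma)=\Big(\gamma-\frac12\Big)\,\kappa\Big(\frac{1-\gamma}{4\gamma-2}\Big).
\]

To see where \eqref{eq:U} comes from, consider a count of the form $\sum_j\psi(Z_j)$. Let $G$ be standard normal. The mean $h(a)=\E\psi(a+G)$ is an entire function, so $u(z)=\lambda_k^{-2}\log|h(\lambda_kz)|$ is subharmonic. The first inequality corresponds to a variance of at most $k^2$ from the $m$ null scores. The second corresponds to the same bound for the $k$ signals. The third says that no signal is counted many times. A signal of size $\lambda_kx$ can be counted only if $u(x)=0$.

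\begin{theorem}\label{th1}
(i) The function $\kappa$ is continuous and nonincreasing on $(0,\infty]$. It satisfies $\kappa(\infty)=4/\pi$ and $\kappa(A)<2$.

\noindent(ii) For every finite $A$,
\[
\sqrt{\kappa(A)}\le\sqrt{2+4A}-\frac2\pi\sqrt{2A},
\]
and the difference between the two sides is $o(\sqrt A)$ as $A\to0$.

\noindent(iii) For $A\le1/2$, $\sqrt{\kappa(A)}\ge\sqrt{2+4A}-\sqrt{2A}$.
\end{theorem}

\subsection{Given parameter $k$}

Let $N^\pm(x)=\#\{j:\pm\theta_j>x\}$ and $N(x)=N^+(x)+N^-(x)$. We measure approximate sparsity by
\[
D_k(\theta)=\sum_j\min(\theta_j^2/\lambda_k^2,1)\le s(\theta).
\]
The next result says that the effects above any level beyond $\Delta_k$ can be counted, even though most of them cannot be located.

\begin{proposition}\label{prop}
Fix $c$, $\tau$ and $\delta\in(0,1/2)$. There are $\eta>0$ and $\lambda_*$ with the following property. Suppose that $k\ge m^c$, $\lambda=\lambda_k\ge\lambda_*$ and $\sqrt{\kappa_k}+\delta\le t\le4$. Then there is a bounded function $\psi$, not depending on $(\theta,V)$, such that
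\[
\hat N^\pm_{k,t}=\sum_j\{\psi(\pm Z_j)-\E\psi(G)\},\qquad \hat N_{k,t}=\hat N^+_{k,t}+\hat N^-_{k,t}
\]
satisfy, under \eqref{eq:G} and with probability at least $1-e^{-\eta\lambda^2}$,
\[
N(\lambda t+\lambda\delta)-(k+D_k)e^{-\eta\lambda^2}\le\hat N_{k,t}\le N(\lambda t-\lambda\delta)+(k+D_k)e^{-\eta\lambda^2}.
\]
The same holds for $\hat N^\pm_{k,t}$ and $N^\pm$, with $s(\theta)$ in place of $D_k$.
\end{proposition}

Put $t_i=\sqrt{\kappa_k}+(i+1)\delta$, and let $I$ be the first index with $t_I\ge3$. With $\bar\Phi$ the standard normal tail, define
\[
\hat N^\pm(x)=\begin{cases}\hat N^\pm_{k,t_i},&\lambda t_i\le x<\lambda t_{i+1},\ 0\le i<I,\\
\#\{j:\pm Z_j>x\}-m\bar\Phi(x),&x\ge\lambda t_I,\end{cases}
\]
and $\hat N=\hat N^++\hat N^-$. Let $[\,\cdot\,]_0^k$ denote projection onto $[0,k]$. The estimators are
\begin{equation}\label{eq:est}
\hat T=\Big\{\int_{\lambda t_0}^\infty[\hat N(x)]_0^k\,2x\,dx\Big\}^{1/2}+\frac{\lambda t_0\sqrt k}{2},\qquad
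\hat S=\int_{\lambda t_0}^\infty\{\hat N^+(x)-\hat N^-(x)\}\,dx .
\end{equation}

\begin{theorem}\label{th2}
Assume (A1)--(A3), and fix $\epsilon\in(0,1)$ and $M\ge1$.

\noindent(i) If $\delta$ is small enough, then
\begin{gather*}
\sup_{D_k(\theta)\le Mk}\Pr\Big\{|\hat T-T_k(\theta)|>(1+\epsilon)\frac{\sqrt k\,\Delta_k}{2}\Big\}\to0,\\
\sup_{s(\theta)\le k}\Pr\big\{|\hat S-S(\theta)|>(1+\epsilon)k\Delta_k\big\}\to0 .
\end{gather*}
(ii) If (A4) also holds, then all estimators $\tilde T,\tilde S$ based on the full data satisfy
\begin{gather*}
\liminf\sup_{s(\theta)\le k}\Pr\Big\{|\tilde T-T_k(\theta)|>(1-\epsilon)\frac{\sqrt k\,\Delta_k}{2}\Big\}\ge\frac12,\\
\liminf\sup_{s(\theta)\le k}\Pr\big\{|\tilde S-S(\theta)|>(1-\epsilon)k\Delta_k\big\}\ge\frac12 .
\end{gather*}
This is true even when $\Sigma=I$ is known.
\end{theorem}

On $k$-sparse vectors, $T_k$ is the Euclidean norm. Under (A3), the theorem therefore supplies the exact constants for the norm and the linear functional in \citet{cct2017}. For example, if $k=m^{1/2-o(1)}$ and $m/k^2\to\infty$, the minimax error for the norm is asymptotic to $\{k\log(m/k^2)/\pi\}^{1/2}$. The result for $T_k$ also covers vectors with no zero coordinate.

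\subsection{Adaptive procedure}

We now estimate the sparsity level without knowing its order. Take any $\bar k$ with $m^c\le\bar k=o(\sqrt m)$, and let $\mathcal K$ be the set of powers of two in $[m^c,2\bar k]$. With $\eta$ from Proposition~\ref{prop}, set
\[
\hat s=\max_{k\in\mathcal K}\big\{\hat N_{k,\sqrt{\kappa_k}+\delta}-ke^{-\eta\lambda_k^2}\big\}.
\]
For $a>0$, let $\Theta(a)$ be the set of $\theta$ with $1<s(\theta)<\sqrt m$ whose nonzero coordinates all have magnitude at least $a\Delta_{s(\theta)}$.

\begin{theorem}\label{th3}
Assume (A1)--(A2).

\noindent(i) Let $a>1$, and take $\delta$ small enough. Then $\hat s/s(\theta)\to1$ in probability, uniformly over $\theta\in\Theta(a)$ with $m^c\le s(\theta)\le\bar k$.

\noindent(ii) Let $a<1$ and $\epsilon\in(0,1/2)$, and let $k$ satisfy (A3)--(A4). Within $\Theta(a)$, consider testing
\[
\epsilon k/2\le s(\theta)\le\epsilon k\qquad\text{against}\qquad(1-\epsilon)k\le s(\theta)\le k .
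\]
For every test based on the full data, the two maximal error probabilities add up to at least $1-o(1)$. This is true even when $\Sigma=I$ is known.
\end{theorem}

Thus adaptation does not move the boundary. Above it, the parameter of an $L$-statistic can be matched to the sparsity level from the data. Below it, no rule does so reliably even to within a fixed factor.

\section{Numerical Comparison}

In terms of $\gamma$, Theorem~\ref{th1} gives \eqref{eq:ends} and
\[
\frac4\pi\Big(\gamma-\frac12\Big)\le r_*(\gamma)<2\gamma-1,\qquad
\sqrt\gamma-\sqrt{\frac{1-\gamma}{2}}\le\sqrt{r_*(\gamma)}\le\sqrt\gamma-\frac{\sqrt{2(1-\gamma)}}{\pi},
\]
where the lower bound on $\sqrt{r_*}$ requires $\gamma\ge2/3$. The first pair proves \eqref{eq:between} for $\gamma\le3/4$. For $\gamma>3/4$, put $w=\sqrt{1-\gamma}<1/2$. Then $1-\sqrt{1-w^2}<0.27w<(1-2^{-1/2})w$, so the lower bound on $\sqrt{r_*}$ exceeds $\sqrt{r_{\rm det}}=1-w$.

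The bound in Theorem~\ref{th1}(ii) is smallest at $A=1/(\pi^2-2)$. Since $\kappa$ is monotone, this gives $r_*(\gamma)\le(2-4/\pi^2)(\gamma-1/2)$ for $\gamma\le0.83$. Table~\ref{tab} evaluates these formulas; it involves no simulation.

\begin{table}[htbp]
\centering
\caption{Critical values of $r$. The bounds on $r_*$ are rounded outward.}\label{tab}
\begin{tabular}{lccccc}
\toprule
$\gamma$&0.60&0.70&0.80&0.90&0.95\\
\midrule
Detection&0.100&0.200&0.306&0.468&0.603\\
Estimation, lower bound on $r_*$&0.127&0.254&0.381&0.525&0.666\\
Estimation, upper bound on $r_*$&0.160&0.319&0.479&0.651&0.764\\
Threshold counts&0.200&0.400&0.600&0.800&0.900\\
Locating most signals&0.600&0.700&0.800&0.900&0.950\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For sparse Gaussian signals of unequal sizes, a single critical amplitude governs the estimation of their number, their top-$k$ strength and their sum. It lies strictly above the amplitude needed for detection. In the gap, a test can adapt to a sparsity level that cannot be estimated.

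Several questions remain. For finite $A$, the constant $\kappa(A)$ is characterized exactly by \eqref{eq:U}, but we have no closed form. The functions $\psi$ come from an existence theorem, and we have not studied their finite-sample behavior. The regression upper bounds do not need (A4), and we do not know whether they remain sharp without it. Finally, we do not treat non-Gaussian designs, unknown column variances, or $k$ of order $\sqrt m$ and above.

\section{Appendix}

We use standard facts on subharmonic functions from \citet{ransford1995}: the maximum principle and its Phragm\'en--Lindel\"of extensions, the three-lines theorem, and the removability of isolated points for continuous functions. The letter $C$ denotes constants that do not depend on $m,n,k$ or $\theta$.

\subsection{Proof of Theorem \ref{th1}}

\begin{lemma}\label{lem:axis}
Let $u$ be subharmonic on $\mC$, with $u(z)\le1+|z|^2$ and with $u(x)\le\epsilon(1+|x|)$ on $\mR$, where $\epsilon\ge0$. Then $u(x+iy)\le C(1+|x|)(\epsilon+|y|)$ for $|y|\le1$.
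\end{lemma}

\begin{proof}
Use the half-disc with center $x$ and radius $R=2(1+|x|)$ that contains $x+iy$. We have $u\le C\epsilon R$ on its diameter and $u\le CR^2$ on its arc. The harmonic measure of the arc at $x+iy$ is $(4/\pi)\arctan(|y|/R)$.
\end{proof}

\begin{lemma}\label{lem:limit}
Let $A_j\to A\in(0,\infty]$ and $\epsilon_j\to0$. Suppose that $u_j$ is subharmonic and satisfies \eqref{eq:U} for $A_j$, with $\epsilon_j(1+|x|)$ added to each right-hand side. If $u_j(x_j)=0$ for real $x_j\to x_*$, then $\kappa(A)\le x_*^2$.
\end{lemma}

\begin{proof}
Let $w_l$ be the upper semicontinuous regularization of $\sup_{j\ge l}u_j$. It is subharmonic, and $w_l(x_*)\ge0$ by semicontinuity. Hence the decreasing limit $w$ is subharmonic, with $w(x_*)\ge0$. The first two inequalities of \eqref{eq:U} pass to $w$ because their right-hand sides are continuous. The third passes to $w$ by Lemma~\ref{lem:axis}. So $w\in\cU_A$ and $w(x_*)=0$.
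\end{proof}

Monotonicity of $\kappa$ is immediate. Also $\kappa\ge1$, and $\cU_A$ is invariant under $z\mapsto-z$.

\medskip\noindent\emph{Step 1: $\kappa(\infty)\ge4/\pi$.}
For $b>0$, write $z=b\sin\{(\xi+i\zeta)/2\}$ with $|\xi|\le\pi$. The open strip is mapped conformally onto the plane minus the real rays $|x|\ge b$. We have
\[
|z|^2=\frac{b^2}{2}(\cosh\zeta-\cos\xi),\qquad xy=\frac{b^2}{4}\sin\xi\sinh\zeta .
\]
Define
\[
g_b(z)=\frac{b^2}{4}\big(|\xi+\sin\xi\cosh\zeta|-\pi\big).
\]
This function is continuous, zero on the rays and negative on $(-b,b)$. It is subharmonic off the rays, and it is nonnegative near each real point with $|x|>b$. Hence it is subharmonic on $\mC$. Moreover,
\begin{equation}\label{eq:gb}
g_b(z)\le\frac{|z|^2}{2}-\frac{\pi b^2}{8},\qquad g_b(z)\le|xy|,
\end{equation}
with equality in the first bound at $\xi=\pi/2$. To check this, take $\xi\ge0$ and put $\alpha=\xi-\pi/2$. The first bound reads $\alpha-\sin\alpha\le(1-\cos\alpha)\cosh\zeta$, which holds for $|\alpha|\le\pi/2$. The second reads $e^{-|\zeta|}\sin\xi\le\pi-\xi$.

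Now take $b^2=4/\pi$ and $u\in\cU_\infty$. In the strip $\pi/2<\xi<\pi$, the function $u-g_b$ is subharmonic and at most $Ce^{|\zeta|}$. It is nonpositive on both edges. The critical growth for this strip is $e^{2|\zeta|}$, so $u\le g_b$ there by Phragm\'en--Lindel\"of. Thus $u(x)<0$ for $b/\sqrt2\le x<b$. Since $b/\sqrt2<1$, this proves $\kappa(\infty)\ge4/\pi$.

\medskip\noindent\emph{Step 2: $\kappa(A)\to4/\pi$ as $A\to\infty$.}
Fix $1/2<a<a'<1$. Put $b^2=4/(\pi a)$ and $d^2=2/(1-a')$, so that $b<d$. The functions
\[
w_0(z)=\tfrac12\{y^2-(d-|x|)_+^2\},\qquad w_R(z)=R\,\big|\Im\sqrt{R^2+z^2}\big|\quad(R>0)
\]
are subharmonic and nonpositive on $\mR$. We have $w_0\le|z|^2/2-d^2/4$, and $w_0\ge0$ for $|z|\ge d$. Further,
\[
\frac{R|xy|}{\sqrt{R^2+|z|^2}}\le w_R(z)\le\min\{|z|^2/2,\ R|y|\}.
\]
The lower bound holds because the real and imaginary parts of the root have product $xy$. The upper bounds follow from $2w_R^2=R^2(|R^2+z^2|-R^2-\Re z^2)$, together with $|R^2+z^2|\le(|R^2+z^2|^2+R^4)/(2R^2)$ and $|R^2+z^2|\le R^2+|z|^2$.

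Therefore $w=a'w_R+(1-a')w_0$ belongs to $\cU_{R^2/2}$. For large $R$, \eqref{eq:gb} gives $w\ge a|xy|\ge ag_b$ on $d\le|z|\le d+1$. Let $u=\max(ag_b,w)$ for $|z|<d+1$, and $u=w$ elsewhere. Then $u$ is subharmonic, $u(b)=0$, and $u\in\cU_A$ for $A=\max\{R^2,(d+1)^2\}/2$. Letting $a\uparrow1$ and using Step 1 gives $\lim_{A\to\infty}\kappa(A)=\kappa(\infty)=4/\pi$.

\medskip\noindent\emph{Step 3: part (iii).}
Put $\omega=\sqrt{2A}$, $x_0=\sqrt{2+4A}$ and
\[
W(z)=A+\tfrac12\{y^2-(x_0-x)_+^2\}.
\]
For $u\in\cU_A$, the subharmonic function $u+\Re z^2/2$ is at most $\min(x^2-1/2,\ A+x^2/2)$. Apply the three-lines theorem between $x=x_0/2$ and $x=x_0$. Together with \eqref{eq:U}, it gives
\begin{equation}\label{eq:three}
u\le W\quad\text{for }x\ge x_0/2 .
\end{equation}
If $A\le1/2$, then $x_0/2\le1$. Since $W(x)<0$ for $x<x_0-\omega$, part (iii) follows.

\medskip\noindent\emph{Step 4: part (ii).}
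Put $b_0=x_0-2\omega/\pi$. For $\Re F>0$, define
\[
z(F)=x_0-\frac{2\omega}{\pi}(1+F\arctan F),\qquad
U=-\frac{\omega^2}{\pi}\Re\{(F^2-1)\arctan F+F\}.
\]
The derivative $-z'(F)=(2\omega/\pi)\{\arctan F+F/(1+F^2)\}$ has positive real part, so $z(F)$ is injective. Call its image $\Omega$. Then $U$ is a harmonic function of $z\in\Omega$, and differentiation gives $U_x-iU_y=\omega F$.

Consider boundary points $F=i\zeta$. For $|\zeta|<1$, $z$ runs over the ray $[b_0,\infty)$ and $U=0$. For $|\zeta|>1$,
\[
x=x_0+\frac{2\omega}{\pi}(\zeta\operatorname{arcoth}\zeta-1),\qquad y=-\omega\zeta,\qquad U=A+\frac{y^2}{2}.
\]
These points form two graphs $|y|=Y(x)$ over $x>x_0$, where $Y$ decreases from $\infty$ to $\omega$. Hence $\Omega$ is the plane minus the ray and minus $\Gamma=\{x>x_0,\ |y|\ge Y(x)\}$. Its upper half corresponds to $\Im F<0$.

Extend $U$ by $0$ on the ray and by $W$ on $\Gamma$. The values and gradients agree across the two graphs, and $U$ increases in $|y|$ away from the ray. So $U$ is subharmonic on $\mC$. On $(-\infty,b_0]$ it increases strictly to $U(b_0)=0$.

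We claim that $U\le W$. Put $J=1-F\arctan(1/F)=\int_0^1w^2(F^2+w^2)^{-1}dw$, so that $z=x_0-\omega F-2\omega J/\pi$. In the upper half of $\Omega$,
\[
\partial_y(W-U)=y+\omega\Im F=-\frac{2\omega}{\pi}\Im J<0 .
\]
For $x>x_0$, the difference $W-U$ vanishes at $y=Y(x)$. For $x\le x_0$, substitution gives
\begin{equation}\label{eq:far}
W-U=\omega^2\Re\Big\{\frac{1-J}{\pi F}-\frac{FJ}{\pi}-\frac{2J^2}{\pi^2}\Big\}=O\Big(\frac{\omega^3}{|z-x_0|}\Big)\quad\text{as }\frac{|z-x_0|}{\omega}\to\infty,
\end{equation}
because then $F\to\infty$ and $J=O(|F|^{-2})$. Hence $W-U$ is nonnegative. It is also bounded, since on each vertical line it is largest at $y=0$.

The function $W$ satisfies the first two bounds in \eqref{eq:U}, because $x^2+(x_0-x)_+^2\ge x_0^2/2$. So $U\in\cU_A$ and $\sqrt{\kappa(A)}\le b_0$. For small $A$ we have $b_0<\sqrt2$, and monotonicity gives $\kappa(A)<2$ for all $A$.

For the reverse bound, let $A$ be small and $u\in\cU_A$. By \eqref{eq:three}, $u-U$ is subharmonic and bounded above on $\Omega\cap\{x>x_0/2\}$. It is nonpositive on the ray and on the two graphs. By \eqref{eq:far}, it is at most $C\omega^3$ on the line $x=x_0/2$. So $u\le U+C\omega^3$ on this domain. If $u(x)=0$ with $1\le x<b_0$, then $U(x)/\omega^2\ge-C\omega$. But $U(x)/\omega^2$ is a strictly increasing function of $(x-b_0)/\omega\le0$ alone, and it vanishes at $0$. Hence $b_0-x=o(\omega)$, uniformly in $u$.

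\medskip\noindent\emph{Step 5: continuity.}
Let $A<\infty$ and $t>\sqrt{\kappa(A)}$. Choose $u_0\in\cU_A$ and $0<b<t$ with $u_0(b)=0$. Take $\epsilon>0$ so small that $\varrho=(b/t)^2+2\epsilon<1$, and put
\[
u(z)=(1-\epsilon^2)u_0(bz/t)-\epsilon\Re(z-t)^2 .
\]
Then $u$ is subharmonic and $u(t)=0$. Using $(x-t)^2\ge t^2/2-x^2$, $t\ge1$ and Lemma~\ref{lem:axis}, we obtain
\begin{equation}\label{eq:slack}
\begin{aligned}
u(z)&\le\varrho|z|^2/2-1/2-\epsilon(1-\epsilon)/2,\\
u(z)&\le(1-\epsilon^2)A+\varrho y^2/2-\epsilon(x-t)^2,\\
u(z)&\le C(1+|x|)|y|-\epsilon(x-t)^2\qquad(|y|\le1).
\end{aligned}
\end{equation}
In particular $\kappa\{(1-\epsilon^2)A\}\le t^2$, which proves left continuity. Lemma~\ref{lem:limit} gives right continuity, and Step 2 gives continuity at $\infty$.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop}}

We use the following case of the Ohsawa--Takegoshi extension theorem \citep{ot1987,ohsawa1988}. There is an absolute constant $C$ such that, if $\Psi$ is subharmonic on $\mC$ and $\Psi(t)=0$, then some entire function $f$ satisfies $f(t)=1$ and
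\begin{equation}\label{eq:OT}
\int_\mC|f(z)|^2e^{-\Psi(z)}(1+|z-t|^2)^{-2}\,dx\,dy\le C .
\end{equation}

\begin{lemma}\label{lem:step}
Fix $A\in(0,\infty]$, $t>\sqrt{\kappa(A)}$ and $\delta>0$. There are $\eta\in(0,1/2)$ and a finite $A'\in(0,A)$ such that, for all large $\lambda$, some real function $\psi$ has the following properties.

\noindent(a) $|\psi(x)|\le\exp\{(1-\eta)x^2/4-(1/2+\eta)\lambda^2\}$ and $|\psi(x)|\le e^{A'\lambda^2}$ for all $x\in\mR$.

\noindent(b) For $v\in[1-\eta,1]$, let $h_v(a)=\E\psi(a+\sqrt vG)$. Then $h_v'$ is a probability density. It gives mass at most $e^{-\eta\lambda^2}$ to the set $\{|a-\lambda t|\ge\delta\lambda\}$, and $|h_v''|\le e^{-\eta\lambda^2}$ on that set.
\end{lemma}

\begin{proof}
By Theorem~\ref{th1} we may assume $A<\infty$. Put $\ell=\lambda^2$, and apply \eqref{eq:OT} with $\Psi=\ell u$, where $u$ satisfies \eqref{eq:slack}. The mean value inequality gives
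\[
|f(z)|^2\le C\ell^2(1+|z|)^4\exp\Big\{\ell\sup_{|w-z|\le1/\ell}u(w)\Big\}.
\]
The entire function $Q(z)=f(z)\overline{f(\bar z)}$ is nonnegative on $\mR$, and $Q(t)=1$. Each bound in \eqref{eq:slack} is even in $y$, and changes by at most $C(1+|z|)/\ell$ over a disc of radius $1/\ell$. The third bound gives $|Q|\le C\ell^2$ for $|z-t|\le1/\ell$. By Cauchy's estimate, $Q\ge1/2$ on a real interval of length $1/(C\ell^3)$. So $\int_\mR Q\ge1/(C\ell^3)$.

Let $P=Q/\int_\mR Q$. The slack in \eqref{eq:slack} absorbs the factors $e^{C|z|}$, and in the first two bounds also the powers of $\ell$. Thus, for some small $\eta>0$, some $A'\in(0,A)$ and all large $\ell$,
\begin{align}
|P(z)|&\le\exp\big[\ell\{(1-\eta)|z|^2/2-1/2-\eta\}\big],\notag\\
|P(z)|&\le\exp\big[\ell\{A'+(1-\eta)y^2/2\}\big],\notag\\
|P(z)|&\le\ell^C\exp\{-\eta\ell(x-t)^2\}\qquad(|y|\le1/\ell).\label{eq:peak}
\end{align}
Define $h(z)=\int_0^{z/\lambda}P$, so that $|h|\le1$ on $\mR$. Integrate the first bound radially and the second vertically. After slightly decreasing $\eta$ and increasing $A'$, we get
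\begin{equation}\label{eq:h}
|h(z)|\le\min\big\{e^{(1-\eta)|z|^2/2-(1/2+\eta)\lambda^2},\ e^{A'\lambda^2+(1-\eta)y^2/2}\big\}.
\end{equation}

Put $v_0=1-\eta/2$ and $\psi(x)=\E h(x+i\sqrt{v_0}G)$. Then $\psi$ is real and $|\psi|\le Ce^{A'\lambda^2}$. Shifting the line of integration gives
\[
\psi(x)=\frac1{\sqrt{2\pi v_0}}\int_\mR h(x/2+iy)\exp\Big\{\frac{(iy-x/2)^2}{2v_0}\Big\}dy .
\]
By \eqref{eq:h},
\[
|\psi(x)|\le C\exp\{(1-\eta+1/v_0)x^2/8-(1/2+\eta)\lambda^2\}.
\]
Since $1-\eta+1/v_0\le2-\eta/4$, part (a) follows after adjusting $\eta$ and $A'$ once more.

The mean value property on circles gives $h_{v_0}=h$. For $v\in[v_0,1]$, the function $h_v'$ is therefore the density of $\lambda\xi+\sqrt{v-v_0}\,G$, where $\xi$ has density $P$ and is independent of $G$. By \eqref{eq:peak} and Cauchy's estimate, $|h'(a)|+|h''(a)|\le\lambda^Ce^{-\eta(a-\lambda t)^2}$. Convolving with a normal law of variance at most one proves (b), with a smaller $\eta$.
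\end{proof}

We also use a standard variance bound. Under \eqref{eq:G},
\begin{equation}\label{eq:var}
\var\sum_jf_j(Z_j)\le C\sum_j\var f_j(Z_j).
\end{equation}
At most $2\tau$ coordinates have $v_j<1/2$, and Cauchy--Schwarz handles them. The others have a correlation matrix $R$ with $\|R\|\le2\tau$. Expand each $f_j$ in Hermite polynomials, and note that every entrywise power of $R$ of positive integer order has norm at most $\|R\|$, by Schur's product theorem.

We now prove the proposition. Since $A_k\ge c/2$, the pair $(A_k,t)$ lies in the compact set
\[
\{(A,t):\ c/2\le A\le\infty,\ \sqrt{\kappa(A)}+\delta\le t\le4\}.
\]
Lemma~\ref{lem:step}, applied at one point with $\delta/2$, serves a whole neighborhood of that point. By a finite cover, its conclusions hold with a common $\eta$ and with $A'\le A_k-\eta$. In particular $\psi^2\le ke^{-2\eta\lambda^2}$.

\emph{Variance.} If $|\theta_j|\le\eta\lambda$, then (a) gives
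\[
\E\psi(\pm Z_j)^2\le e^{-(1+2\eta)\lambda^2}\eta^{-1/2}e^{\theta_j^2/(2\eta)}\le C(k^2/m)e^{-\eta\lambda^2}.
\]
There are at most $D_k/\eta^2$ other coordinates. By \eqref{eq:var}, $\var\hat N^\pm_{k,t}\le Ck(k+D_k)e^{-\eta\lambda^2}$.

\emph{Mean.} At most $\tau/\eta$ coordinates have $v_j<1-\eta$. They change the counts and their estimates by at most $C\sqrt k\le Cke^{-c\lambda^2/2}$. For the other coordinates, the heat equation and (b) give $|h_{v_j}(0)-h_1(0)|\le1-v_j$, and these errors sum to at most $\tau$. It remains to sum
\[
g_j=h_{v_j}(\theta_j)+h_{v_j}(-\theta_j)-2h_{v_j}(0).
\]
By (b), we always have $-e^{-\eta\lambda^2}\le g_j\le1$. If $|\theta_j|\ge\lambda(t+\delta)$, then $g_j\ge1-2e^{-\eta\lambda^2}$. If $|\theta_j|\le\lambda(t-\delta)$, then $|g_j|\le\theta_j^2e^{-\eta\lambda^2}$. Since $1\le t-\delta\le4$, the mean of $\hat N_{k,t}$ lies between $N(\lambda t+\lambda\delta)$ and $N(\lambda t-\lambda\delta)$, up to an error of $C(\sqrt k+D_k\lambda^2e^{-\eta\lambda^2})$.

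For the one-sided counts, the summand $h_{v_j}(\pm\theta_j)-h_{v_j}(0)$ vanishes when $\theta_j=0$. Otherwise it lies between the two corresponding indicators, up to $2e^{-\eta\lambda^2}$. Chebyshev's inequality now proves the proposition, with a smaller $\eta$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

\emph{Part (i).} In regression, condition on $({\bf X}_a,Y)$. Replacing $\theta$ by $\chi\rho$ changes $T_k$ by $O_p(1)$. On $k$-sparse vectors it changes $S$ by $O_p(\sqrt k)$. With probability tending to one, it at most doubles $D_k$. So we may work under \eqref{eq:G}. All stochastic orders below are uniform over the class.

Let $\hat E$ be the integral in the definition of $\hat T$, and put
\[
E_0=\int_{\lambda t_0}^\infty[N(x)]_0^k\,2x\,dx=\sum_{j\le k}\big(|\theta|_{(j)}^2-\lambda^2t_0^2\big)_+ .
\]
Then $\sqrt{E_0}\le T_k\le\sqrt{E_0}+\lambda t_0\sqrt k$. On $[\lambda t_0,\lambda t_I)$, Proposition~\ref{prop} gives
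\[
N(x+2\delta\lambda)-o(k)\le\hat N(x)\le N(x-2\delta\lambda)+o(k)
\]
with probability tending to one. Since $[N]_0^k$ is monotone, this range contributes at most $\{32\delta+o(1)\}k\lambda^2$ to $|\hat E-E_0|$.

For $x\ge3\lambda$, let $J=\{j:|\theta_j|>\lambda\}$, so that $|J|\le Mk$. Put
\[
e(x)=\#\{j\notin J:|Z_j|>x\}-2m\bar\Phi(x).
\]
The probability $\Pr(|a+\sqrt vG|>x)$ is even in $a$. For $|a|\le\lambda$ and $v\le1$, its second derivative in $a$ and its first derivative in $v$ are at most $Cxe^{-(x-\lambda)^2/2}$ in modulus. With \eqref{eq:var} and $\sqrt m=ke^{\lambda^2/2}$, this gives
\[
\E|e(x)|\le Ck\lambda^2xe^{-(x-\lambda)^2/2}+Cke^{\lambda^2/2-(x-\lambda)^2/4}.
\]
Hence $\int_{3\lambda}^\infty|e(x)|\,2x\,dx=o_p(k)$. Up to this error, the range $x\ge\lambda t_I$ contributes
\[
\max_{H\subset J,\ |H|\le k}\ \sum_{j\in H}(Z_j^2-\lambda^2t_I^2)
\]
to $\hat E$. Its contribution to $E_0$ is the same expression with $\theta$ in place of $Z$. Since $\E\|Z_J-\theta_J\|^2\le Mk$, the two differ by $O_p(\sqrt k\,T_k+k)$.

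Therefore $|\hat E-E_0|\le33\delta k\lambda^2+O_p(\sqrt k)\sqrt{E_0}$ with probability tending to one. It follows that
\[
\big|\hat E^{1/2}-E_0^{1/2}\big|\le\lambda\sqrt{33\delta k}+O_p(\sqrt k).
\]
As $\lambda\to\infty$, a small $\delta$ gives the claim for $\hat T$.

For $k$-sparse $\theta$, apply the same two-range argument to the one-sided counts. The grid range contributes an error of at most $\{4\delta+o(1)\}k\lambda$. In the upper range, the nonzero coordinates outside $J$ add at most $ke^{-(x-\lambda)^2/2}$ to the bias of the count, and $\|Z_J-\theta_J\|_1=O_p(k)$. Thus, with probability tending to one,
\[
\Big|\hat S-\sum_j\operatorname{sign}(\theta_j)(|\theta_j|-\lambda t_0)_+\Big|\le5\delta k\lambda .
\]
The sum on the left is within $k\lambda t_0$ of $S(\theta)$. This proves (i).

\medskip\noindent\emph{Part (ii).} By passing to subsequences, we may assume $A_k\to A\in(0,\infty]$. Write $\lambda=\lambda_k$, and fix $0<t<\sqrt{\kappa(A)}$.

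\begin{lemma}\label{lem:prior}
Assume (A3). For $i=0,1$, fix $c_i^+,c_i^-\ge0$ with $c_i^++c_i^-<1$. There are priors $\Pi_0,\Pi_1$ on $\mR^m$ with the following properties. Under $\Pi_i$, every nonzero coordinate has magnitude at least $\lambda t$. The number of coordinates equal to $\pm\lambda t$ is $\{c_i^\pm+o(1)\}k$. The other nonzero coordinates have sum of squares $o(k)$. The two mixtures $\int N(\theta,I)\,\Pi_i(d\theta)$ are at total variation distance $o(1)$.
\end{lemma}

\begin{proof}
Let $\phi$ be the standard normal density, and put
\[
f(x)=m\phi(x)+ke^{-\lambda-|x|},\qquad d_a(x)=\phi(x-a)-\phi(x).
\]
Let $\|\cdot\|_*$ be the norm of $L^2(dx/f)$. We claim that, for all large $m$, there is a finitely supported signed measure $\nu$ on $\{|a|\ge\lambda t\}$ with
\begin{equation}\label{eq:nu}
\int e^{|a|}\,|\nu|(da)\le e^{-\lambda},\qquad \Big\|d_{\lambda t}-\int d_a\,\nu(da)\Big\|_*<\frac{e^{-\lambda}}{k}.
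\end{equation}

Suppose that this fails along a subsequence. Take the absolutely convex hull of $\{e^{-\lambda-|a|}d_a:|a|\ge\lambda t\}$, and add the open ball of radius $e^{-\lambda}/k$. The result is an open symmetric convex set that does not contain $d_{\lambda t}$. By separation there is a function $\psi$ with $\int\psi^2f\le k^2e^{2\lambda}$ such that $h(a)=\int\psi d_a$ satisfies
\[
h(\lambda t)=1,\qquad |h(a)|\le e^{\lambda+|a|}\quad(|a|\ge\lambda t).
\]
The function $h$ is entire, and $|\phi(w-z)|=\phi(w-x)e^{y^2/2}$ for real $w$. Apply Cauchy--Schwarz with each of the two terms of $f$ in turn. This gives
\[
|h(z)|\le Ce^{2\lambda}\min\big\{e^{(|z|^2-\lambda^2)/2},\ e^{A_k\lambda^2+y^2/2+|x|/2}\big\}.
\]
Let $H\ge1$ be the maximum of $|h|$ on $[-\lambda t,\lambda t]$. The subharmonic function $\lambda^{-2}\log\{|h(\lambda z)|/H\}$ vanishes at some point of $[-t,t]$. It satisfies the inequalities of Lemma~\ref{lem:limit} with $\epsilon_j=C/\lambda$. Along a further subsequence, that lemma gives $\kappa(A)\le t^2$. This contradiction proves \eqref{eq:nu}.

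Reflecting $\nu$ gives the same approximation for $d_{-\lambda t}$. Let $\mu_i$ put mass $c_i^\pm$ at $\pm\lambda t$. Let $\tilde\nu=\tilde\nu_+-\tilde\nu_-$ be the combination of $\nu$ and its reflection that approximates $\mu_1-\mu_0$. Put $\varpi(da)=e^{-\lambda-|a|}1\{|a|\ge\lambda t\}\,da$. Define probability measures by
\[
\pi_0=\frac km(\mu_0+\tilde\nu_++\varpi),\qquad \pi_1=\frac km(\mu_1+\tilde\nu_-+\varpi)\qquad\text{on }\mR\setminus\{0\},
\]
with the remaining mass at zero.

Let $p_i=\pi_i*\phi$. Then $mp_0\ge f/C$. Indeed, $mp_0\ge m\phi/2$ everywhere. For $|x|\ge\lambda t$, we have $\varpi*\phi(x)\ge e^{-\lambda-|x|}/C$. For $|x|<\lambda t<\sqrt2\lambda$, we have $m\phi(x)\ge\phi(0)k^2$. By \eqref{eq:nu},
\[
\int\frac{(p_1-p_0)^2}{p_0}\le\frac Cm\|mp_1-mp_0\|_*^2\le\frac{Ce^{-2\lambda}}{m}.
\]
So the chi-squared divergence between the $m$-fold products tends to zero.

Under $\pi_i^{\otimes m}$, the coordinates drawn from $\tilde\nu_\pm$ and $\varpi$ have expected sum of squares $O(ke^{-\lambda})$. The counts from $\mu_i$ are binomial. Hence the stated properties hold, with deterministic $o(\cdot)$ terms, on an event of probability $1-o(1)$. Let $\Pi_i$ be $\pi_i^{\otimes m}$ conditioned on that event.
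\end{proof}

To pass to regression, take $\Sigma=I$, ${\bf B}=0$, $\beta_a=0$, $\beta_b=\rho$ and $\sigma^2=1-\|\rho\|^2$, with $\sqrt n\rho$ drawn from $\Pi_i$. Then $\|\rho\|^2\le3k\lambda^2/n$, and $Y\sim N(0,I_n)$. Multiply ${\bf X}_b$ on the left by an orthogonal matrix that depends only on $Y$ and has first row $Y^\top/\|Y\|$. Given $Y$, the new rows are independent normal vectors with covariance $I-\rho\rho^\top$. The first has mean $\|Y\|\rho$, and the others have mean zero.

Compare this with the experiment in which the first row is $N(\sqrt n\rho,I)$ and the others are $N(0,I)$. The Kullback--Leibler divergence is
\[
\tfrac12\|\rho\|^2\,\E(\|Y\|-\sqrt n)^2+\tfrac n2\{-\log(1-\|\rho\|^2)-\|\rho\|^2\}\le\|\rho\|^2+n\|\rho\|^4 ,
\]
which tends to zero by (A4). In the second experiment only the first row depends on $\rho$. By Lemma~\ref{lem:prior}, the two mixtures of the full regression data are therefore at total variation distance $o(1)$. Here $\theta$ is the prior draw multiplied by $\sqrt{1-q/n}\to1$.

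For $T_k$, take $c_1^+=a<1$ and all other constants zero. Then $T_k=o(\sqrt k)$ under $\Pi_0$, and $T_k=\{1+o(1)\}\lambda t\sqrt{ak}$ under $\Pi_1$. For $S$, take $c_1^+=c_0^-=a$ and the other two zero. The two values are then $\pm\{1+o(1)\}ak\lambda t$. Choose $a$ close to $1$ and $t$ close to $\sqrt{\kappa(A)}$. No estimate is then within the stated tolerance under both priors. So the two error probabilities add up to at least $1-o(1)$, which proves (ii).\hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

\emph{Part (i).} As before we may work under \eqref{eq:G}, after slightly decreasing $a>1$. Take $\delta<1/2$ with $2\delta<a-1$, and write $s=s(\theta)$. The conclusion of Proposition~\ref{prop} holds for all $k\in\mathcal K$, except with probability at most
\[
\sum_{k\in\mathcal K}(k^2/m)^\eta\le C(\bar k^2/m)^\eta\to0 .
\]
On this event, $N\le s$ and $D_k\le s$ give $\hat s\le s\{1+(4\bar k^2/m)^\eta\}$.

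For the other direction, choose $k\in\mathcal K$ with $s\le k<2s$. Then $\lambda_k\le\lambda_s$ and $A_k\ge A_s$, so $\Delta_k\le\Delta_s$. Every nonzero coordinate therefore exceeds $\lambda_k(\sqrt{\kappa_k}+2\delta)$ in magnitude. Hence $\hat s\ge s-(2k+s)e^{-\eta\lambda_k^2}=s\{1-o(1)\}$.

\medskip\noindent\emph{Part (ii).} Pass to a subsequence with $A_k\to A$, and fix $t$ with $a\sqrt{\kappa(A)}<t<\sqrt{\kappa(A)}$. Apply Lemma~\ref{lem:prior} with $c_0^+=3\epsilon/4$, $c_1^+=1-\epsilon/2$ and $c_0^-=c_1^-=0$. By continuity of $\kappa$, $\Delta_s/\Delta_k\to1$ uniformly over $\epsilon k/2\le s\le k$. So the two priors are eventually supported on the two hypotheses, inside $\Theta(a)$. As in the proof of Theorem~\ref{th2}, the corresponding laws of the data are at total variation distance $o(1)$.\hfill$\Box$

\end{document}
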